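\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On Designs to Detect an Unknown Change-Point\\ in Linear Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear regression model on an interval is to be checked for a jump at an unknown point. In the constant model it suffices to observe at the two ends of the interval, but a trend can make this design useless. We consider arbitrary models with $d$ continuous regression functions, one of them constant. For each of them there is a single design under which a unit jump, wherever it occurs, has non-centrality greater than $1/(\pi^2d)$ per observation. For every $d$ the best constant valid for all models is a squared Kolmogorov width of the Wiener spiral. A bound of Kiefer--Wolfowitz type, again of optimal order in $d$, holds for broken lines, for higher truncated powers and for a fixed number of changes in the same direction. We find the maximin design against a jump exactly for straight-line regression and asymptotically for polynomials of growing degree. For normal errors with known variance, a sequential test based on weighted recursive residuals attains the worst-case detection boundary $\pi\sqrt{2d\ln d/n}$ as first $n$ and then $d$ tends to infinity. In polynomial regression no design allows the unweighted partial sums to attain this order.
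\end{abstract}

\section{Introduction}

The quality of a product often follows an accepted trend during a production period, caused for instance by wear or by seasonal effects. Inspections should reveal whether a fault has been added to this trend. They have to be scheduled without knowing when the fault will occur. We describe $n$ inspections by
\[
Y_i=g(t_i)+\varepsilon_i,\qquad 0\le t_1\le\dots\le t_n\le 1,
\]
with independent standard normal errors. Normality is used only in the statements on tests. The accepted trends form the null hypothesis
\begin{equation}\label{H0}
H_0:\ g\in V=\spn\{f_1,\dots,f_d\},
\end{equation}
where $f_1=1,f_2,\dots,f_d$ are known, continuous and linearly independent on $[0,1]$. The class of all such spaces is denoted by $\cV_d$. Our main alternative is a jump,
\begin{equation}\label{K}
g=v\pm\frac{b}{\sqrt n}\,g_u,\qquad v\in V,\quad g_u=\one_{(u,1]},\quad u\in(0,1)\text{ unknown}.
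\end{equation}

A design is a probability measure $\xi$ on $[0,1]$, and $\xi_n$ denotes the empirical measure of $t_1,\dots,t_n$. The non-centrality per observation of a function $g$ is
\[
R(\xi,g)=\min_{v\in V}\int (g-v)^2\,d\xi ,
\]
which is the $T$-criterion of Atkinson and Fedorov \cite{AF75}. For a given $u$ the least squares estimate of the jump height has variance $1/(nR(\xi_n,g_u))$. If $u$ is known, the best value $1/4$ is approached by observing almost exclusively just before and just after $u$. If $u$ is unknown, the relevant quantity is
\[
R^*(V)=\sup_\xi\ \inf_{0<u<1}R(\xi,g_u).
\]
A design attaining the supremum is called \emph{maximin}.

Tests for changes based on partial sums of recursive or ordinary residuals are studied, among others, by Brown, Durbin and Evans \cite{BDE75}, MacNeill \cite{M78}, Sen \cite{S82}, Evers \cite{E22} and Otto and Breitung \cite{OB}. Design questions for change-points are treated by Bischoff and Miller \cite{BM00} and, in a Bayesian setting, by Atherton et al.\ \cite{A09}. Related maximin problems are considered by Wiens \cite{W91} for lack of fit, by Dette, Melas and Pepelyshev \cite{DMP08} for splines with free knots, and by Dette, Melas and Shpilev \cite{DMS13} for discriminating between polynomials.

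Our starting point is Bischoff \cite{B16}, who poses the problem for the general model (\ref{H0}) and obtains designs for $d=1$. Against a jump he proposes to take the fraction $e^{-1}$ of the observations at the beginning of the period and the rest at its end. His design against a broken line uses the position of the change-point. In straight-line regression, however, a design on $\{0,1\}$ has $R(\xi,g_u)=0$ for all $u$. The uniform design has $\inf_uR(\xi,g_u)=0$ in every model. Since continuous regression functions may resemble steps at many places and on many scales, it is not evident that $R^*(V)$ has a positive lower bound depending on $d$ alone. We know of no earlier bound of this kind. We prove
\begin{equation}\label{main}
\pi^2(d-1)\ <\ \sup_{V\in\cV_d}\frac1{R^*(V)}\ <\ \pi^2 d
\end{equation}
and identify the middle term for every $d$. The theorem of Kiefer and Wolfowitz \cite{KW60} provides, in every linear model, a design under which all fitted values have variance at most $d/n$. By (\ref{main}), the corresponding bound for the height of a jump at an arbitrary point is $\pi^2d/n$.

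In Section \ref{sec2} we construct a sequential test from recursive residuals whose power is governed by $\inf_uR(\xi_n,g_u)$. Section \ref{sec3} contains (\ref{main}), its counterpart for broken lines and several change-points, explicit designs, and the consequences for testing. These results are proved in Section \ref{sec4}.

\section{Recursive Residuals}\label{sec2}

Our designs may begin with replications, so we do not require the first $d$ points to determine all parameters. Put $f=(f_1,\dots,f_d)^\top$ and $X_i=(f(t_1),\dots,f(t_i))^\top$. Let $\hat v_i\in V$ be a least squares fit to the first $i$ observations. If $f(t_i)$ lies in the span of $f(t_1),\dots,f(t_{i-1})$, the $i$-th recursive residual is
\[
e_i=\frac{Y_i-\hat v_{i-1}(t_i)}{\bigl(1+f(t_i)^\top(X_{i-1}^\top X_{i-1})^-f(t_i)\bigr)^{1/2}} .
\]
For the other indices, at most $d$ in number, we put $e_i=0$.

Write $e_i=a_i^\top(Y_1,\dots,Y_n)^\top$, and regard $N_i=\ker X_i^\top$ as a subspace of $\R^n$. A non-zero $a_i$ is a unit vector in $N_i$. It is orthogonal to $N_{i-1}$, because its first $i-1$ entries form a vector in the range of $X_{i-1}$. Counting dimensions, the non-zero $a_i$ are an orthonormal basis of $N_n$. So the corresponding $e_i$ are independent and normal with variance $1$. Their means $e_i(g)$ are the recursive residuals of the noise-free data $g(t_1),\dots,g(t_n)$, and they vanish under $H_0$. If $r,r'$ are the residuals of $g,g'$ after projection onto $V$ in $L^2(\xi_n)$, then
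\begin{equation}\label{parseval}
\sum_{i=1}^n e_i(g)\,e_i(g')=n\int rr'\,d\xi_n .
\end{equation}

We weight each recursive residual by its mean under a possible jump. This is the generalized likelihood ratio idea of Willsky and Jones \cite{WJ76}. Assume $R_n:=\inf_uR(\xi_n,g_u)>0$ and put
\[
Z_j(u)=\frac1{\sqrt{nR(\xi_n,g_u)}}\sum_{i=1}^je_i(g_u)\,e_i,\qquad j=1,\dots,n.
\]
Only a few values of $u$ are needed. Divide $[0,1]$ into $K$ intervals of equal length. For each interval that contains a number $\xi_n([0,u])$ with $0<u<1$, select one such $u$. Let $U$ be the set of selected points.

\begin{theorem}\label{test}
Let $R_n>0$ and $c=\Phi^{-1}(1-\frac{\alpha}{4K})$, where $\Phi$ is the standard normal distribution function. Reject $H_0$ at the first $j$ with $\max_{u\in U}|Z_j(u)|>c$. This test has size at most $\alpha$, and its power against every alternative (\ref{K}) is at least
\[
\Phi\bigl(b\,(\sqrt{R_n}-K^{-1/2})-c\bigr).
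\]
\end{theorem}

\begin{proof}
Under $H_0$ the summands of $Z_n(u)$ are independent and symmetric, and $Z_n(u)$ is standard normal by (\ref{parseval}). L\'evy's inequality gives $P(\max_j|Z_j(u)|>c)\le\alpha/K$, which proves the bound on the size.

Let $r_u$ be the residual of $g_u$ in $L^2(\xi_n)$. For each $u$ there is $u'\in U$ with $\|r_u-r_{u'}\|\le\|g_u-g_{u'}\|\le K^{-1/2}$. Under (\ref{K}) the variable $\pm Z_n(u')$ has variance $1$ and mean $b\langle r_u,r_{u'}\rangle/\|r_{u'}\|\ge b(\|r_{u'}\|-K^{-1/2})$.
\end{proof}

The test can be updated after each observation. Power always means the probability of an alarm by the end of the period; we do not study the delay.

\section{Designs for Detecting an Unknown Change-Point}\label{sec3}

We begin with a single jump. The curve $w_z=\one_{[0,z)}$, $0\le z\le1$, in $L^2[0,1]$ is known as the Wiener spiral. Its squared affine Kolmogorov width of dimension $d-1$ is
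\[
\rho_d=\inf_A\ \sup_{0\le z\le1}\dist(w_z,A)^2,
\]
where $A$ runs through the affine subspaces of $L^2[0,1]$ of dimension $d-1$. The asymptotics of these widths go back to Ismagilov \cite{I68}, and the one-dimensional width was computed by Uskov \cite{U02}. Our main result is that they solve the design problem.

\begin{theorem}\label{jump}
Let $d\ge1$. Every $V\in\cV_d$ has a maximin design, and
\[
\inf_{V\in\cV_d}R^*(V)=\rho_d,\qquad\text{where}\quad \pi^2(d-1)<\rho_d^{-1}<\pi^2d .
\]
\end{theorem}

Next we admit gradual and repeated changes. For integers $k\ge0$ and $m\ge1$ let $\cS_{k,m}$ consist of the functions
\[
s(t)=\sum_{l=1}^mc_l\,(t-u_l)^k\,\one_{(u_l,1]}(t),\qquad u_l\in(0,1),\quad\text{all }c_l\ge0\text{ or all }c_l\le0 .
\]
The two alternatives of \cite{B16} correspond to $m=1$ and $k=0,1$. Put $\Delta(s)=\min_{v\in V}\|s-v\|_\infty$. No design gives $R(\xi,s)>\Delta(s)^2$. For continuous $s$ this bound is attained by a design chosen with knowledge of $s$; see \cite[Theorem 2.1]{DT09}.

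\begin{theorem}\label{kw}
There are constants $C_k$, depending on $k$ only, with the following property. For every $V\in\cV_d$ and every $m\ge1$ there is a design $\xi$ such that
\begin{equation}\label{kwineq}
\|h\|_\infty^2\le C_k\,m\,d\int h^2\,d\xi\qquad\text{for all }h\in V+\cS_{k,m}.
\end{equation}
In particular, $R(\xi,s)\ge\Delta(s)^2/(C_kmd)$ for all $s\in\cS_{k,m}$. For each $k$, the order $1/d$ in this last bound cannot be improved uniformly over $\cV_d$, even for $m=1$.
\end{theorem}

For $h\in V$ alone the best constant in (\ref{kwineq}) is $d$, by \cite{KW60}. So a fixed number of free change-points costs only a factor that is independent of the model. The sign condition cannot simply be dropped: $s=g_u-g_{u'}$ has $\Delta(s)=1/2$, while $R(\xi,s)\to0$ as $u'\downarrow u$ for every $\xi$. We do not claim that the dependence on $m$ is optimal.

Theorems \ref{jump} and \ref{kw} are existence results. For a jump in the space $P_d$ of polynomials of degree less than $d$ we can give designs explicitly. Let $\gamma=0.83355\ldots$ be the positive solution of $\gamma\artanh\gamma=1$, and put $L=\gamma/\sqrt{1-\gamma^2}$.

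\begin{theorem}\label{poly}
\begin{itemize}
\item[a)] Straight-line regression has exactly one maximin design $\xi^*$. In the variable $x=L(2t-1)$ it has mass $(1-\gamma^2)/2=0.1525\ldots$ at each end point, and the density
\[
\frac\gamma2\,(1+x^2)^{-3/2},\qquad -L<x<L .
\]
For all $u\in(0,1)$ we have $R(\xi^*,g_u)=(1-\gamma^2)/4=\rho_2$.
\item[b)] As $d\to\infty$, $R^*(P_d)\sim1/(\pi^2d)$, and every sequence of maximin designs converges weakly to the arcsine distribution.
\item[c)] Write $t=(1-\cos\theta)/2$, and let $\lambda$ be the uniform distribution of $\theta$ on $[0,\pi]$. Let $\nu_d$ be the average of the point masses at $0$ and $\pi$ and the uniform distributions on $[0,d^{-1/2}]$ and $[\pi-d^{-1/2},\pi]$. Then $\eta_d=(1-d^{-1/4})\lambda+d^{-1/4}\nu_d$ satisfies $\inf_uR(\eta_d,g_u)\sim R^*(P_d)$.
\end{itemize}
\end{theorem}

Thus the straight line is a least favourable model with two parameters, and polynomials are asymptotically least favourable.

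We now compare all designs together with all tests. For $0<\alpha<\beta<1$ let $b(V)$ be the infimum of the $b>0$ with the following property: for all large $n$ there are non-random points $t_1,\dots,t_n$ and a test of $H_0$ of size at most $\alpha$ whose power is at least $\beta$ against every alternative (\ref{K}).

\begin{theorem}\label{boundary}
\begin{itemize}
\item[a)] For fixed $V\in\cV_d$ and $\beta$, we have $b(V)^2\sim2\ln(1/\alpha)/R^*(V)$ as $\alpha\to0$.
\item[b)] For fixed $\alpha$ and $\beta$, as $d\to\infty$,
\[
\sup_{V\in\cV_d}b(V)^2\ \sim\ b(P_d)^2\ \sim\ 2\pi^2d\ln d .
\]
\item[c)] Suppose that each $t_i\ge t_{i-1}$ may be chosen after seeing $Y_1,\dots,Y_{i-1}$. For every $d\ge2$ there is $V\in\cV_d$ for which size at most $\alpha$ and power at least $\beta$ against all alternatives (\ref{K}) still require $b^2\ge2(d-1)(\beta\ln(1/\alpha)-\ln2)$.
\end{itemize}
The upper bounds in a) and b) are achieved by the test of Theorem \ref{test}.
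\end{theorem}

Part c) shows that the factor $d$ remains for adaptive inspection schemes which cannot return to earlier times. Finally, we show that the weights in Theorem \ref{test} are needed.

\begin{theorem}\label{cusum}
There is an absolute constant $C$ such that the following holds for $V=P_d$, $d\ge2$. For any $n$ design points, processed in any order, there is $u\in(0,1)$ with
\[
\max_{j\le n}\ \Bigl|\frac1n\sum_{i=1}^je_i(g_u)\Bigr|\le C\,\frac{\ln d}{d}.
\]
\end{theorem}

For this $u$, the alternative (\ref{K}) shifts the partial sum process $n^{-1/2}\sum_{i\le j}e_i$ by at most $Cb\ln d/d$. Hence a Kolmogorov test as in \cite{B16} needs $b$ to be at least of order $d/\ln d$ under every design, whereas order $\sqrt{d\ln d}$ suffices for the weighted test.

\section{Proofs}\label{sec4}

The functions in $V+\cS_{k,m}$ are left-continuous and have finitely many jumps. For such a function put $\bar h(t)=\max\{|h(t)|,|h(t+)|\}$, with $\bar h(1)=|h(1)|$. This function is bounded and upper semicontinuous. The following minimax argument reduces the construction of a design to finding one good point against a random alternative.

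\begin{lemma}\label{minimax}
Let $\cH\subset V+\cS_{k,m}$. Suppose that $\sup_t\E\,h(t)^2\ge c$ for every random element $h$ of $\cH$ taking finitely many values. Then there is a design $\xi$ with $\int\bar h^2d\xi\ge c$ for all $h\in\cH$.
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_N\in\cH$, and let $Q\subset\R^N$ be the closed convex hull of the vectors $(h_i(t)^2)_{i\le N}$, $t\in[0,1]$. With $p$ running through the probability vectors, the minimax theorem gives
\[
\max_{y\in Q}\min_iy_i=\min_p\max_{y\in Q}p^\top y\ge c .
\]
Hence the sets $\{\xi:\int\bar h^2d\xi\ge c'\}$, for $h\in\cH$ and $c'<c$, have the finite intersection property. They are closed subsets of the weakly compact set of all designs, so they have a common point.
\end{proof}

The bar will be removed as follows. Given $h$ and $\xi$, replace each change-point $u_l$ by a point $u_l'>u_l$ that is not an atom of $\xi$. The resulting function $h'$ satisfies
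\begin{equation}\label{shift}
\overline{h'}=|h'|\quad\xi\text{-a.e.},\qquad h'\to h\ \text{ pointwise and boundedly as }u_l'\downarrow u_l .
\end{equation}

\begin{proof}[Proof of Theorem \ref{jump}]
Let $\cH=\{g_u-v:\ 0<u<1,\ v\in V\}$. Let $c$ be the infimum of $\sup_t\E\,h(t)^2$ over the random elements of $\cH$ with finitely many values. For every design $\xi$ and every such $h$ we have $\inf_uR(\xi,g_u)\le\int\E\,h^2d\xi$, so $R^*(V)\le c$. By Lemma \ref{minimax} and (\ref{shift}) there is a design with $R(\xi,g_u)\ge c$ for all $u$. So this design is maximin and $R^*(V)=c$.

\emph{Proof of $c\ge\rho_d$.} Let $h=g_{u_j}-v_j$ with probability $p_j>0$, $j=1,\dots,N$, and put $\epsilon=\sup_t\E\,h(t)^2$. Replacing the $v_j$ that belong to the same change-point by their weighted mean does not increase $\epsilon$. So we may assume $u_1<\dots<u_N$. Put $z_0=0$, $z_j=p_1+\dots+p_j$, $I_j=[z_{j-1},z_j)$ and
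\[
y(t)=\sum_iv_i(t)\one_{I_i}\in L^2[0,1].
\]
Since $f_1=1$, all $y(t)$ lie in one affine subspace $A$ of dimension $d-1$. Moreover,
\[
\Bigl\|\sum_ig_{u_i}(t)\one_{I_i}-y(t)\Bigr\|^2=\E\,h(t)^2\le\epsilon .
\]
The sum on the left equals $w_{z_{j-1}}$ for $t=u_j$, and it equals $w_{z_j}$ for $t$ slightly larger than $u_j$. As $y$ is continuous, we obtain
\begin{equation}\label{key}
\|w_z-y(u_j)\|^2\le\epsilon
\end{equation}
for both $z=z_{j-1}$ and $z=z_j$. The function $y(u_j)$ is constant on $I_j$. Therefore the left side of (\ref{key}) is affine in $z\in[z_{j-1},z_j]$, with slope $1-2v_j(u_j)$, and (\ref{key}) holds on this whole interval. Thus the entire spiral lies within distance $\sqrt\epsilon$ of $A$, which gives $\epsilon\ge\rho_d$.

\emph{Proof of $\inf_VR^*(V)\le\rho_d$.} Let $A=a+\spn\{\psi_1,\dots,\psi_{d-1}\}$, where the $\psi_k$ are orthonormal and orthogonal to $a$. The constant and the functions $t\mapsto\int_0^t\psi_k$ span a space $V\in\cV_d$. The projection of $w_t$ onto $A$ is the function
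\[
u\mapsto v_u(t)=a(u)+\sum_k\psi_k(u)\int_0^t\psi_k .
\]
We have $v_u\in V$ and $w_t(u)=g_u(t)$. So for every design
\[
\inf_uR(\xi,g_u)\le\int_0^1\!\!\int(g_u-v_u)^2d\xi\,du=\int\dist(w_t,A)^2\,\xi(dt)\le\sup_t\dist(w_t,A)^2 .
\]
Now take the infimum over $A$.

\emph{Bounds for $\rho_d$.} We include them for completeness; the lower one is Ismagilov's averaging argument. If $z$ is uniformly distributed, $w_z$ has the covariance kernel $\min(x,x')-xx'$, with eigenvalues $(\pi k)^{-2}$, $k\ge1$. By the optimality of principal components,
\[
\rho_d\ge\sum_{k\ge d}\frac1{(\pi k)^2}>\frac1{\pi^2d}.
\]
For the upper bound let $d\ge2$, and use the orthonormal basis $e^{i\pi kx}$, $k\equiv d\pmod 2$. For $k\ne0$ the coefficient of $w_z$ is $(1-e^{-i\pi kz})/(i\pi k)$. Let $A$ consist of the real functions whose coefficients equal $1/(i\pi k)$ for $|k|\ge d$. Then $A$ has dimension $d-1$, and
\[
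\dist(w_z,A)^2=\frac1{\pi^2}\sum_{j\ge0}\frac2{(d+2j)^2}<\frac1{\pi^2}\sum_{j\ge0}\frac2{(d+2j)^2-1}=\frac1{\pi^2(d-1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{kw}]
Let $\cH$ be the set of functions in $V+\cS_{k,m}$ that take the value $1$ somewhere. For each of them fix a representation $h=v+s$ and a point $T$ with $h(T)=1$. Let $h$ be a random element of $\cH$ with finitely many values, and put $\epsilon=\sup_t\E\,h(t)^2$. We shall see that a small $\epsilon$ would produce a matrix of rank at most $d$ close to a larger identity matrix.

Put $N=4d$ and $M=4Nm$. Average the laws of the $m$ change-points of $s$, and cut $[0,1]$ at the quantiles of this average of orders $1/M,\dots,(M-1)/M$. This gives at most $M$ cells. We take them closed on the right and, except for the first, open on the left. The interior of a given cell contains a change-point of $s$ with probability at most $m/M$. In each cell take $k+2$ equidistant nodes $y_0<\dots<y_{k+1}$, including both end points. The value of a function at $y_0$ is understood as its limit from the right. Thus $\E\,h(y_r)^2\le\epsilon$ at all nodes.

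In the cell containing $T$, let $L_0$ and $L_1$ denote polynomial interpolation at $y_0,\dots,y_k$ and at $y_1,\dots,y_{k+1}$. Then $s(T)$ lies between $L_0s(T)$ and $L_1s(T)$. For $k=0$ this holds by monotonicity, and it is clear if $T$ is a node. Otherwise, the two interpolation errors are divided differences of $s$ of order $k+1$, multiplied by
\[
\prod_{r=0}^k(T-y_r)\qquad\text{and}\qquad\prod_{r=1}^{k+1}(T-y_r).
\]
These products have opposite signs. The divided differences do not have opposite signs, since those of a truncated power of degree $k$ are non-negative; they are values of B-splines \cite[Chap.~5]{DL93}.

So a convex combination $\ell(\varphi)$ of $L_0\varphi(T)$ and $L_1\varphi(T)$, with weights depending on $h$, satisfies $\ell(s)=s(T)$. It also satisfies $\ell(\varphi)=\varphi(T)$ whenever $\varphi$ is a polynomial of degree at most $k$ on the cell. By scale invariance, $|\ell(\varphi)|\le\Lambda\max_r|\varphi(y_r)|$ with $\Lambda\ge1$ depending on $k$ only. Put $D=(k+2)\Lambda^2$.

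Take independent copies $(h_j,v_j,s_j,T_j,\ell_j)$, $j=1,\dots,N$. The matrix
\[
B_{ji}=v_i(T_j)-\ell_j(v_i)
\]
has rank at most $d$, since its $i$-th column depends linearly on $v_i\in V$. Let $G$ be the set of those $j$ for which no $s_i$ with $i\ne j$ has a change-point in the interior of the cell of $T_j$. By independence, $P(j\notin G)\le Nm/M=1/4$, so $\E|G|\ge3d$. For $j\in G$ we have $\ell_j(s_i)=s_i(T_j)$ for all $i$. Hence $B_{ji}=\delta_{ji}+F_{ji}$ for $j\in G$, where
\[
F_{ji}=h_i(T_j)-\ell_j(h_i)\quad(i\ne j),\qquad F_{jj}=-\ell_j(h_j).
\]
The submatrix $(F_{ji})_{i,j\in G}$ acts as minus the identity on the kernel of $(B_{ji})_{i,j\in G}$. Therefore $\sum_{i,j}F_{ji}^2\ge|G|-d$.

For $i\ne j$, independence gives $\E F_{ji}^2\le2(1+D)\epsilon$. Summing over the nodes of all cells gives $\E F_{jj}^2\le MD\epsilon$. Consequently,
\[
2d\le2N^2(1+D)\epsilon+NMD\epsilon\le128\,d^2mD\,\epsilon ,
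\]
that is, $\epsilon\ge1/(C_kmd)$ with $C_k=64D$. By Lemma \ref{minimax} and homogeneity there is a design with $h(t)^2\le C_kmd\int\bar h^2d\xi$ for all $h\in V+\cS_{k,m}$ and all $t$. Now (\ref{shift}) yields (\ref{kwineq}), and the bound for $R(\xi,s)$ follows by minimizing over $v$.

It remains to show that the order $1/d$ is optimal. For $k=0$ this follows from Theorem \ref{jump}, as $\Delta(g_u)=1/2$. Let $k\ge1$ and $d\ge2k$. Let $V$ be the space of splines of degree $k$ with simple knots on the grid of mesh $1/(d-k)$. Take $k+1$ consecutive grid points, and let $u$ be the midpoint of the first two. The B-spline $h$ with these $k+2$ knots, normalized by $\|h\|_\infty=1$, has the form $v+s$ with $s\in\cS_{k,1}$. It is not a polynomial on the grid interval containing $u$. So by scale invariance $\Delta(s)$ is bounded below by a positive number depending on $k$ only. There are $\lfloor(d-k)/k\rfloor$ such functions with disjoint sets $\{h\ne0\}$. For any design, one of them has $R(\xi,s)\le\xi(h\ne0)\le1/\lfloor(d-k)/k\rfloor$.
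\end{proof}

\begin{proof}[Proof of Theorem \ref{poly} a)]
We work in the variable $x$ and denote the change-point by $y\in(-L,L)$. Put $\psi(x)=(1+x^2)^{-1/2}$. Then
\[
L\psi(L)=\gamma,\quad \psi(L)^2=1-\gamma^2,\quad \int_{-L}^L\psi=\frac2\gamma,\quad (x\psi)'=\psi^3,\quad \psi'=-x\psi^3,\quad x^2\psi^3=\psi-\psi^3 .
\]
These identities show that $\xi^*$ has mass $1$, mean $0$ and variance $1$, and that
\begin{equation}\label{moments}
\int g_y\,d\xi^*=\frac12-\frac\gamma2\,y\psi(y),\qquad\int xg_y\,d\xi^*=\frac\gamma2\,\psi(y).
\end{equation}
So the residual of $g_y$ is $r_y(x)=g_y(x)-\frac12-\frac\gamma2(x-y)\psi(y)$, and
\[
R(\xi^*,g_y)=\frac14-\frac{\gamma^2}4(1+y^2)\psi(y)^2=\frac{1-\gamma^2}4=:R_0 .
\]

Let $\mu$ be the probability measure on $(-L,L)$ with density proportional to $1/\psi$. We have
\[
4r_y(x)^2/\psi(y)=1/\psi(y)-2\gamma|x-y|+\gamma^2(x-y)^2\psi(y).
\]
Integrate over $y$. Up to additive constants the second term gives $-2\gamma x^2$ and the third gives $2\gamma x^2$. So $\int r_y(x)^2\mu(dy)$ does not depend on $x\in[-L,L]$, and integration with respect to $\xi^*$ shows that it equals $R_0$. For every design $\xi$ we get
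\begin{equation}\label{saddle}
\inf_yR(\xi,g_y)\le\int R(\xi,g_y)\,\mu(dy)\le\iint r_y^2\,d\xi\,\mu(dy)=R_0 .
\end{equation}
Thus $\xi^*$ is maximin.

Let $\xi$ be any maximin design, with distribution function $H$ and first two moments $\kappa_1,\kappa_2$. Equality holds in (\ref{saddle}), so $\int r_y\,d\xi=\int xr_y\,d\xi=0$ for almost all $y$. By right-continuity this holds for all $y\in(-L,L)$. The first equation gives
\[
H(y)=\tfrac12+\tfrac\gamma2(y-\kappa_1)\psi(y),\qquad H'(y)=\tfrac\gamma2(1+\kappa_1y)\psi(y)^3 .
\]
Differentiating the second gives $yH'(y)=\frac\gamma2(\kappa_1+\kappa_2y)\psi(y)^3$. Putting $y=0$ we obtain $\kappa_1=0$, and hence $\xi=\xi^*$.

Finally, $R_0\ge\rho_2$ by Theorem \ref{jump}. For the converse, note that the distribution function of $\mu$ induces an isometry of $L^2(\mu)$ onto $L^2[0,1]$ which maps the functions $y\mapsto g_y(x)$, $x\in[-L,L]$, onto the Wiener spiral. Let $x$ have distribution $\xi^*$. The covariance kernel of this random function is non-negative. Since $\int g_y(x)\psi(y)\mu(dy)$ is proportional to $x+L$, (\ref{moments}) shows that $\psi$ is an eigenfunction. It is positive, so by Schur's test it belongs to the largest eigenvalue. The first principal component is therefore a multiple of $x$. Hence the smallest mean squared distance from an affine line is $\int R(\xi^*,g_y)\mu(dy)=R_0$, and $\rho_2\ge R_0$.
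\end{proof}

For $V=P_d$ we now measure design points and change-points by their angles $\theta,u\in[0,\pi]$. Then $P_d$ is the space of cosine polynomials of degree less than $d$. Let $v_u\in P_d$ be the Fourier partial sum of $g_u$, and put $r_u=g_u-v_u$. For $\theta\ne u$,
\[
r_u(\theta)=-\frac2\pi\sum_{k\ge d}\frac{\sin ku\,\cos k\theta}k=S(\theta-u)-S(\theta+u),\qquad S(y)=\frac1\pi\sum_{k\ge d}\frac{\sin ky}k .
\]
Below, $C$ denotes varying constants that do not depend on $d$, $n$ or the design. Summation by parts and the boundedness of the partial sums of $\sum_k k^{-1}\sin ky$ give $|S(y)|\le C/(1+d|y|)$ for $|y|\le\pi$. Hence
\begin{equation}\label{L1}
\|v_u\|_\infty\le C,\qquad\sup_\theta\int_0^\pi|r_u(\theta)|\,du\le C\,\frac{\ln d}d .
\end{equation}
Fix a compact interval $J\subset(0,\pi)$. For $u\in J$ we have $S(\theta+u)=O(1/d)$ uniformly in $\theta$. By Parseval's identity, $\int_{-\pi}^\pi S^2\sim1/(\pi d)$. Therefore
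\begin{equation}\label{L2}
\sup_\theta\int_Jr_u(\theta)^2\,du\le\frac{1+o(1)}{\pi d}.
\end{equation}
For $\theta$ outside a fixed closed neighbourhood $J'$ of $J$, the integral is uniformly $O(d^{-2})$.

\begin{proof}[Proof of Theorem \ref{poly} b) and c)]
Let $\xi^{(d)}$ be maximin for $P_d$. Integrating the last estimates with respect to $\xi^{(d)}$ and using Theorem \ref{jump}, we get
\[
\frac{|J|}{\pi^2d}\le|J|\,R^*(P_d)\le\frac{\xi^{(d)}(J')+o(1)}{\pi d}.
\]
As $|J|$ may be arbitrarily close to $\pi$, we have $R^*(P_d)\sim1/(\pi^2d)$. Shrinking $J'$ to $J$ shows that every weak limit point $\xi$ satisfies $\xi(J)\ge|J|/\pi$ for all $J$. So $\xi=\lambda$, which is the arcsine distribution in the variable $t$.

For c), summation by parts yields
\[
R(\lambda,g_u)=\frac1{\pi^2}\sum_{k\ge d}\frac{1-\cos2ku}{k^2}\ge\frac1{\pi^2}\Bigl(\frac1d-\frac1{d^2\sin u}\Bigr).
\]
Since $\eta_d\ge(1-d^{-1/4})\lambda$, this settles all $u$ at distance at least $\frac12d^{-1/2}$ from $0$ and $\pi$. By symmetry it remains to treat $u<\frac12d^{-1/2}$.

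Let $d$ be large, and suppose $\int(g_u-v)^2d\eta_d\le1/d$ for some $v\in P_d$. Then $\int(v-v_u)^2d\lambda\le\int(g_u-v)^2d\lambda\le2/d$. Every $p\in P_d$ satisfies $\|p\|_\infty^2\le2d\int p^2d\lambda$, so $\|v\|_\infty\le C$ by (\ref{L1}). Bernstein's inequality gives $\|v'\|_\infty\le Cd$. Hence, for an absolute constant $c>0$, we have $|g_u-v|\ge1/4$ on $(u,u+c/d]$ if $v(u)\le1/2$, and on $[u-c/d,u]\cap[0,\pi]$ otherwise. Each of these sets contains $0$ or is a subinterval of $[0,d^{-1/2}]$ of length $c/d$. So its $\eta_d$-mass is at least $\frac c4d^{-3/4}$, a contradiction for large $d$. Thus $R(\eta_d,g_u)>1/d$ for these $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boundary}]
\emph{Upper bounds.} Mix a maximin design, with weight $1-\delta$, and a design with non-singular information matrix. The mixture $\xi$ satisfies $R(\xi,g_u)\ge(1-\delta)R^*(V)$ for all $u$. Choose $t_i$ as the $i/n$-quantile of $\xi$. The distribution functions of $\xi_n$ then converge uniformly to that of $\xi$. Approximating $f$ uniformly by step functions, we see that $\int fg_u\,d\xi_n\to\int fg_u\,d\xi$ uniformly in $u$. The information matrices converge to a non-singular limit, so $R(\xi_n,g_u)\to R(\xi,g_u)$ uniformly in $u$. As $\delta$ is arbitrary, Theorem \ref{test} gives, for $K>1/R^*(V)$,
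\[
b(V)\le\frac{\Phi^{-1}(1-\frac\alpha{4K})+\Phi^{-1}(\beta)}{\sqrt{R^*(V)}-K^{-1/2}} .
\]
For a), let $\alpha\to0$ and then $K\to\infty$. For b), take $K=\lceil d\ln d\rceil$ and use $R^*(V)>1/(\pi^2d)$.

\emph{Lower bound in a).} Apply the Neyman--Pearson lemma to $bn^{-1/2}g_u$ and its projection onto $V$. This gives $b\sqrt{R(\xi_n,g_u)}\ge\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)$ for every $u$. The infimum of the left side is at most $b\sqrt{R^*(V)}$.

\emph{Lower bound in b).} We use the truncated second moment method; see \cite{IS03}. Let $V=P_d$, $0<\delta<1/3$ and $b^2\le2(1-3\delta)\pi^2d\ln d$. The following estimates are uniform in $b$, $n$ and the design points $\theta_1,\dots,\theta_n$. Put
\[
W_u=\frac b{\sqrt n}\sum_ir_u(\theta_i)Y_i,\qquad\sigma_{uu'}=b^2\int r_ur_{u'}\,d\xi_n,\qquad\sigma^2=2(1-\delta)\ln d .
\]
The function $bn^{-1/2}r_u$ is one of the alternatives (\ref{K}). Its likelihood ratio with respect to $g=0$ is $\exp(W_u-\sigma_{uu}/2)$.

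By (\ref{L2}) we can fix $J$ such that the average of $\sigma_{uu}$ over $J$ is at most $2(1-2\delta)\ln d$ for large $d$. By Markov's inequality, $G=\{u\in J:\sigma_{uu}\le\sigma^2\}$ has measure at least $\delta|J|$. Let $u,u'$ be independent and uniform on $G$. By (\ref{L1}), $\E|\sigma_{uu'}|\le C(\ln d)^3/d$. So $\sigma_{uu'}>1/\ln d$ has probability at most $C(\ln d)^4/d$.

Define the truncated likelihood ratio
\[
Q_u=\exp(W_u-\sigma_{uu}/2)\,\one\{W_u\le\sigma_{uu}+\sigma^{3/2}\},
\]
and let $\E_0$ denote expectation under $g=0$. For $u,u'\in G$,
\[
\Phi(\sigma^{1/2})\le\E_0Q_u\le1,\qquad Q_u\le d^{1-\delta+o(1)},\qquad\E_0Q_uQ_{u'}\le\min\{e^{\sigma_{uu'}},d^{1-\delta+o(1)}\}.
\]
The average $Q$ of $Q_u$ over $G$ therefore satisfies $\E_0Q\to1$ and
\[
\E_0Q^2\le e^{1/\ln d}+C(\ln d)^4d^{-\delta+o(1)}\to1 .
\]
Hence $\E_0|Q-1|\to0$. The average of the untruncated ratios is at least $Q$ and has mean $1$, so it also tends to $1$ in mean. The average power of every test of size at most $\alpha$ is thus at most $\alpha+o(1)$, which is less than $\beta$ for large $d$.

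\emph{Part c).} Let $V$ be spanned by $1$ and the ramps $v_j(t)=\min\{1,\max\{0,dt-j+1\}\}$, $j=1,\dots,d-1$. The difference $g_{j/d}-v_j$ is bounded by $1$ and vanishes outside $I_j=((j-1)/d,j/d]$. Let $n_j$ be the number of design points in $I_j$. For some $j$ we have $\E_0n_j\le n/(d-1)$.

Because the points are chosen in time order, $n_j$ is determined before any observation beyond $j/d$ is seen. So $n_j$ has the same law under $g=bn^{-1/2}g_{j/d}$ as under $g=0$. By the chain rule, the Kullback--Leibler divergence of the data under this alternative from the data under $bn^{-1/2}v_j\in V$ is at most $b^2/(2(d-1))$. The divergence between the corresponding laws of the test decision is at least $\beta\ln(1/\alpha)-\ln2$, and it cannot exceed that of the data.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cusum}]
We again use angles. Let $\kappa$ be a Jackson kernel of degree less than $d$. This is an even, non-negative trigonometric polynomial with $\int_{-\pi}^\pi\kappa=1$ and $\int_{-\pi}^\pi|y|\kappa(y)\,dy\le c/d$, where $c$ is absolute \cite[Chap.~7]{DL93}. Extend $g_u$ to an even $2\pi$-periodic function and put $q_u=g_u-\kappa*g_u$. Then $g_u-q_u\in P_d$ and $|q_u|\le1$. Since $\int_0^\pi|g_u(\theta)-g_u(\theta-y)|\,du\le|y|$, we have
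\[
\int_0^\pi|q_u(\theta)|\,du\le\frac cd\qquad\text{for all }\theta .
\]
By Markov's inequality, the set $G=\{u\in(0,\pi):\sum_l|q_u(\theta_l)|\le cn/d\}$ has measure at least $\pi-1$.

For a set $I$ of indices put $A_I(u)=\sum_{i\in I}e_i(g_u)$ and $x=\sum_{i\in I}a_i\in\R^n$. The orthonormality of the non-zero $a_i$ holds for any order of the points. Hence $\sum_lx_l^2\le|I|$, and $A_I(u)=\sum_lx_lq_u(\theta_l)$. For $u\in G$ the Cauchy--Schwarz inequality gives $A_I(u)^2\le\frac{cn}d\sum_lx_l^2|q_u(\theta_l)|$. Therefore
\begin{equation}\label{blocks}
\sup_{u\in G}A_I(u)^2\le\frac{cn|I|}d,\qquad\int_GA_I(u)^2\,du\le\frac{c^2n|I|}{d^2}.
\end{equation}

We finish by the dyadic decomposition of Rademacher and Menshov. For $r=0,\dots,\lfloor\log_2d\rfloor$ let $\mathcal P_r$ be the partition of $\{1,\dots,n\}$ into consecutive blocks of length $2^r\lceil n/d\rceil$, the last one possibly shorter. Each set $\{1,\dots,j\}$ is a disjoint union of at most one block from each $\mathcal P_r$ and at most $n/d$ further indices. By the first bound in (\ref{blocks}), for $u\in G$,
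\[
\max_j\Bigl|\sum_{i\le j}e_i(g_u)\Bigr|\le\frac{\sqrt c\,n}d+\sum_r\Bigl(\sum_{I\in\mathcal P_r}A_I(u)^2\Bigr)^{1/2}.
\]
By the second bound, each term of the sum over $r$ has norm at most $cn/d$ in $L^2(G)$. So the right side is at most $Cn\ln d/d$ for some $u\in G$.
\end{proof}

\end{document}
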